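# Sharp Worst-Case Limits on Online Gain Tuning in High-Gain Fault-Tolerant Control of Manipulators Subject to Torque Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the gains of a subsystem-based fault-tolerant controller may be changed online. Each joint applies a high gain to $\dot e+b(t)e$, where $e$ is its position error. A tuner moves $b$ arbitrarily in an interval with endpoint ratio $\rho$, while faults and loads vary arbitrarily within bounds. Three thresholds are proved.

First, let the torque limit be $U$ and the torque demand at most $D<U$. If $\rho<U/D$, every smooth rigid manipulator tracks locally and exponentially, up to an error inversely proportional to the gain. If $\rho>U/D$, this fails for some serial revolute arm, however large the gain.

Second, without saturation, let the effective velocity gain vary by a factor $\mu$. The condition $(\sqrt\rho-1)(\sqrt\mu-1)<4$ gives semiglobal practical tracking for every such manipulator. Under the reverse strict inequality, joint-wise tuning destabilizes some constant inertia matrix. This follows from a test for arbitrary compact gain sets that is exact up to an arbitrarily small enlargement of the set.

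Third, at a set point with zero demand, every manipulator with inertial coupling coefficient $\chi>0$ can be destabilized by tuning and sufficiently deep intermittent faults when $\rho>1+2/\chi$. This threshold is sharp for two joints.

## I. INTRODUCTION

Subsystem-based control divides a manipulator with many degrees of freedom (DoF) into small parts whose stability can be examined separately [2]. Shahna and Mattila [1] used this approach to design a passive fault-tolerant controller under torque constraints, and later applied a related structure to servo actuators [3]. In [1], an optimizer revises the control parameters every 0.1 ms while the arm moves. The stability argument, however, holds those parameters constant. The arrangement thus raises a basic question: how much freedom can an online tuner be given?

For a single joint, the range of the position gain seems harmless. A fast velocity loop keeps $\dot e$ close to the interval between $-b_+e$ and $-b_-e$, and every velocity in that interval reduces the error. We show that this reasoning fails for coupled joints, and that increasing the velocity gain does not repair it.

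Torque constraints have been treated by funnel and prescribed-performance methods, notably by Berger [4] and by Das and Jagtap [5]. Dong, Guo, and Berger [6] also consider degraded actuation. In these designs the controller determines how its gains evolve.

Externally varied gains arise in variable impedance control. Kronander and Billard [7] gave sufficient stability conditions involving the rate of change of the stiffness, and Saqib et al. [8] also restrict that rate. Ferraguti et al. [9] limit the injected energy with a tank. These works do not identify the largest gain range that needs no such supervision.

In switched-system theory, exact conditions are known for second-order plants [10]. Malloci et al. [11] showed that stable slow and fast subsystems do not ensure stability under switching. The closest general analysis is that of Chitour et al. [12], who bound the limiting Lyapunov exponent of a singularly perturbed switched system through auxiliary systems.

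Quadratic Lyapunov tests are generally conservative for a fixed switched plant [13], although related tests become necessary when the uncertainty may have memory [14]. Here the varying gains are memoryless, and necessity comes from the inertial coupling.

The present study makes three contributions:

1. It finds the tuning range that every torque-limited manipulator tolerates locally at high gain, with a matching serial-arm counterexample.
2. Without saturation, it shows that a single-joint energy test for a compact gain set is sufficient at high gain. Up to an arbitrarily small enlargement of the set, the test is also necessary when the inertia matrix is arbitrary and joints are tuned separately.
3. At a set point with zero demand, it shows that every inertially coupled manipulator has a finite tuning limit under sufficiently deep faults, and it computes that limit for two joints.

All three results concern worst-case signals. They do not assert that a particular optimizer generates a destabilizing schedule.

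Section II gives the model and the stability notion. Section III proves the three theorems. Section IV evaluates the thresholds, and Section V concludes.

## II. MODELING THE SYSTEM AND DEFINING THE PROBLEM

### A. N DoF Manipulator

Consider
$$M(q)\ddot q+C_m(q,\dot q)\dot q+f(\dot q)+G(q)+T_L(t)=T,\qquad q\in\mathbb R^n, \tag{1}$$
with inertia $M$, Coriolis matrix $C_m$, friction $f$, gravity $G$, load $T_L$, and joint torque $T$. The *demand* of a reference $q_d$ is
$$T_d=M(q_d)\ddot q_d+C_m(q_d,\dot q_d)\dot q_d+f(\dot q_d)+G(q_d)+T_L .$$

**Assumption (1):** The maps $M,C_m,f,G$ are $C^1$. The matrix $M$ is symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$. The reference is $C^2$ and is bounded together with its first two derivatives. The demand satisfies $|T_{d,i}(t)|\le D$.

Put $e=q-q_d$, $z=(e,\dot e)$, and $\tau=T-T_d$. On each ball $\|z\|\le R$, the matrix $\dot M$ is bounded and
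$$M(q)\ddot e=\tau+O(\|z\|). \tag{2}$$
For a constant $\alpha>0$, define $s=\dot e+\alpha e$ and $W=\frac12s^\top M(q)s$, as in Slotine and Li [15]. Then, for some constant $L_R$,
$$\dot W\le s^\top\tau+L_R\|z\|^2\qquad\text{when }\|z\|\le R. \tag{3}$$

### B. Actuator Faults and Torque Constraint

We use the actuator model of [1], with symmetric limits that may also vary in time:
$$T_i=\operatorname{sat}_{U_i(t)}\big(\lambda_i(t)T_{c,i}+(1-\lambda_i(t))T_{s,i}(t)\big). \tag{4}$$
Here $T_c$ is the command, and $\operatorname{sat}_U$ clips to $[-U,U]$. The effectiveness, stuck torque, and limit satisfy
$$0<\lambda\le\lambda_i(t)\le1,\qquad |T_{s,i}(t)|\le\bar T_s,\qquad D<U_-\le U_i(t)\le U_+ .$$
A saturated joint therefore exerts a net torque $\tau_i$ whose magnitude lies between
$$a=U_--D\qquad\text{and}\qquad A=U_++D .$$
Every magnitude in $[a,A]$ occurs for a suitable load and limit.

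### C. Controller and Online Tuner

The command is
$$T_{c,i}=-k_i(t)Q_i,\qquad Q_i=\dot e_i+b_i(t)e_i, \tag{5}$$
where $k_i(t)\ge\kappa$ and $0<b_-\le b_i(t)\le b_+$. We write
$$\rho=\frac{b_+}{b_-},\qquad \bar b=\frac{b_++b_-}{2},\qquad \theta=\frac{\rho-1}{\rho+1},$$
so that $b_\pm=\bar b(1\pm\theta)$.

A gain is *shared* if it is the same at all joints. The controller of [1] has the form (5) with shared gains, which in its notation are $b=\frac12(\delta_1+\zeta_1\hat\phi_1)$ and $k=\frac12(\delta_2+\zeta_2\hat\phi_2)/I_{min}$.

The signals $b_i,k_i,\lambda_i,T_{s,i},U_i,T_L$ are *admissible* if they are measurable, locally bounded, and within the stated bounds. This includes signals generated by feedback along a solution. Differential relations hold almost everywhere, and $c,C$ denote positive constants that may change from line to line.

**Definition (1):** The loop (1), (4), (5) is *tuning-safe* if there are $r,\kappa_0,C,\omega>0$ such that
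$$\|z(t)\|\le Ce^{-\omega(t-t_0)}\|z(t_0)\|+C/\kappa,\qquad t\ge t_0, \tag{6}$$
for all $\kappa\ge\kappa_0$, all admissible signals, and all $\|z(t_0)\|\le r$.

This is a local form of the uniform exponential stability considered in [1], with a residual that vanishes at high gain.

## III. STABILITY ANALYSIS UNDER ONLINE TUNING

### A. The Limit Set by the Torque Constraint

**Theorem (1):**

(a) If $\theta<a/A$, the loop is tuning-safe for every manipulator and reference satisfying Assumption (1).

(b) If $\theta>a/A$, there is a serial revolute arm, without gravity or friction and with a constant reference, whose loop is not tuning-safe. More precisely, there are $\gamma,\sigma_*,C>0$ with the following property. For each $\sigma_0\in(0,\sigma_*)$, one can choose

- an initial state with $\|z(0)\|\le C\sigma_0$,
- admissible loads and limits, and
- a shared piecewise constant gain $b$, with jumps at least $\sigma_0/C$ apart,

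such that
$$\|e(t)\|\ge \sigma_0e^{\gamma t}/C\qquad\text{as long as }\sigma_0e^{\gamma t}\le\sigma_* . \tag{7}$$
This holds for every $\kappa\ge C/\sigma_0$ and all admissible $k_i,\lambda_i,T_{s,i}$.

For a constant limit $U_-=U_+=U$, the condition in (a) is
$$\boxed{\rho D<U.}$$

**Proof of (a):** Let $\varepsilon=(U_++\bar T_s)/(\lambda\kappa)$. If $|Q_i|\ge\varepsilon$, then $T_i=-U_i\operatorname{sign}Q_i$. Since $|\tau_i|\le A$ always, we have in all cases
$$\tau_iQ_i\le-a|Q_i|+2A\varepsilon .$$
Take $\alpha=b_-(1+\theta)=b_+(1-\theta)$. Then $|\alpha-b_i|\le\theta b_i$. As $s_i=Q_i+(\alpha-b_i)e_i$,
$$\tau_is_i\le-a|Q_i|+A\theta b_i|e_i|+2A\varepsilon. \tag{8}$$

Choose $\beta\in(A\theta,a)$ and set $V=W+\beta\sum_i|e_i|$. Such absolute-value terms are familiar from relay control [16]. Because $\frac{d}{dt}|e_i|\le|Q_i|-b_i|e_i|$, (3) and (8) give, for $\|z\|\le1$,
$$\dot V\le-\sum_i\big[(a-\beta)|Q_i|+(\beta-A\theta)b_i|e_i|\big]+L_1\|z\|^2+2nA\varepsilon .$$
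The sum is at least $c\|z\|$, and $c\|z\|^2\le V\le C\|z\|$ on the unit ball. Hence $\dot V\le-\omega V+C/\kappa$ on a sufficiently small ball $\|z\|\le r_1$. If $r$ and $1/\kappa_0$ are small, the solution never leaves this ball, and
$$\|e(t)\|\le Ch(t),\qquad h(t)=e^{-\omega(t-t_0)}\|z(t_0)\|+1/\kappa .$$

It remains to bound the velocity. For $r_1$ small, (3) and (8) also give $\dot W\le-c_1\sqrt W+C_1h$. Choose $C_2\ge2C_1/c_1$, independent of $r$, such that $\sqrt{W(t_0)}\le C_2h(t_0)$. Whenever $\sqrt W\ge C_2h$,
$$\frac{d}{dt}\big(W-C_2^2h^2\big)\le C_2h\big(-c_1/2+2C_2\omega r\big).$$
This is negative for small $r$. Thus $\sqrt W\le C_2h$, which proves (6). ∎

**Proof of (b):** The joints are arranged in pairs. Most pairs follow the tuner back and forth, and the work they do drives one pair away from the reference. The driven pair is changed periodically.

*Step 1: Velocity and torque patterns.* Since $A/a>1/\theta$, we can choose the unit of torque and numbers $g,\xi_0$ so that
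$$a<1,\qquad 1/\theta<g<A,\qquad \bar b/g<\xi_0<\theta\bar b .$$
Use $n=2N$ joints, and put
$$w_1=\tfrac12(1+1/g),\quad w_2=\tfrac12(1-1/g),\quad P=(N-1)g+1/g,\quad Z_0=(N+1)\bar b .$$
Fix $N$ so large that
$$P>N,\qquad (P-1)\xi_0>Z_0+\bar b,\qquad g_0:=\frac{w_2(P+N)}{w_1(P-N)}\in(a,A). \tag{9}$$
This is possible because $g>1$, $g\xi_0>\bar b$, and $g_0\to1$ as $N\to\infty$.

For $j=1,\dots,N$, define the following vectors in $\mathbb R^{2N}$.

| Vector | On pair $j$ | On every other pair |
|---|---|---|
| $w$ | $(w_1,w_2)$ | $(w_1,w_2)$ |
| $w^j$ | $(w_1,w_2)$ | $(0,0)$ |
| $u^j$ | $((1-P)w_1,(1+P)w_2)$ | $(w_1,w_2)$ |
| $\tau^j$ | $(1,-1)$ | $(g,g)$ |
| $\tau^0$ | $(g_0,1)$ | $(g_0,1)$ |

For any vector $\tau$ with entries $(\tau_{l1},\tau_{l2})$ on pair $l$,
$$(u^l)^\top\tau=w^\top\tau-P(w_1\tau_{l1}-w_2\tau_{l2}).$$
For $\tau=\tau^j$ with $j\ge1$, the first term is $P$ and the parenthesis equals $1$ for every $l$. Also $(u^l)^\top\tau^0=(N-P)w_1g_0+(N+P)w_2=0$. Therefore
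$$\tau^0,\dots,\tau^N\ \perp\ \mathcal L:=\operatorname{span}\{u^1,\dots,u^N\}. \tag{10}$$
The functional $v_{l2}/w_2-v_{l1}/w_1$ equals $2P$ on $u^l$ and vanishes on the other $u^j$. Hence $\dim\mathcal L=N$.

*Step 2: The arm.* There are $\psi_1,\psi_2\in(0,\pi/2)$ with
$$w_1\cos\psi_1=w_2\cos\psi_2,\qquad (P-N)w_1\sin\psi_1=(P+N)w_2\sin\psi_2. \tag{11}$$
Indeed, let the first equation define $\psi_1$ as a function of $\psi_2$. In the second equation, the right side minus the left side is negative at $\psi_2=0$ and equals $1-g^{-2}>0$ at $\psi_2=\pi/2$.

At $q=q_d=0$, place all joint axes in a plane with coordinates $(x,y)$. The two axes of pair $l$ pass through $(l,0)$. Orient the $i$th so that a unit rotation rate gives a subsequent point $(x,y)$ the velocity
$$(x-l)\cos\psi_i+y\sin\psi_i$$
normal to the plane. Let the links be any nondegenerate rigid bodies, with joint-space inertia $M_0$ at $q=0$.

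For $l=2,\dots,N$, attach a point mass $m$, located at $((l+1)/2,0)$, rigidly to the link following pair $l$. Attach one more mass $m$, at $((N+1)/2,1)$, to the last link. Then
$$M(0)=M_0+mJ^\top J,$$
where $Jv$ lists the normal velocities of the $N$ masses at joint velocity $v$.

Write $\beta_h=v_{h1}\cos\psi_1+v_{h2}\cos\psi_2$. The first $N-1$ mass velocities are
$$\sum_{h\le l}\beta_h\Big(\frac{l+1}{2}-h\Big),\qquad l=2,\dots,N.$$
By induction on $l$, they vanish exactly when $\beta_1=\dots=\beta_N$. In that case the last mass is at rest exactly when $\sum_h(v_{h1}\sin\psi_1+v_{h2}\sin\psi_2)=0$.

By (11), each $u^j$ satisfies both conditions. The vector $w$ satisfies only the first, so $J$ has rank $N$. Consequently $\ker J=\mathcal L$, and the torques in (10) lie in the range of $J^\top J$.

*Step 3: The tuning rule.* Call a triple $(v,b,\tau)$ *compatible* if $b\in[b_-,b_+]$ and
$$\tau_i(bw_i-v_i)>0,\qquad a<|\tau_i|<A\qquad\text{at every joint }i. \tag{12}$$
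Consider the velocities
$$v^j(Z,\xi)=\bar bw-Zw^j+\xi u^j,\qquad 0\le Z\le Z_0,\quad|\xi|\le\xi_0 .$$
Divide $v^j(Z,\xi)$ entrywise by $w$. The result is $\bar b+\xi$ outside pair $j$. On pair $j$ it is
$$\varrho_1=\bar b-Z+(1-P)\xi,\qquad \varrho_2=\bar b-Z+(1+P)\xi .$$
Fix two distinct high gains in $(\bar b+\xi_0,b_+]$ and two distinct low gains in $[b_-,\bar b-\xi_0)$. Apply the following rule, breaking ties in a fixed way.

- If $\varrho_1\le\bar b$, let $b$ be the high gain farther from $\varrho_2$. Take $\tau=\tau^j$ if $\varrho_2>b$, and $\tau=\tau^0$ otherwise.
- If $\varrho_1>\bar b$, let $b$ be the low gain farther from $\varrho_2$. Take $\tau=-\tau^j$ if $\varrho_2<b$, and $\tau=-\tau^0$ otherwise.

The resulting triple is compatible, with a margin in (12) that is uniform in $j,Z,\xi$.

At $\xi=\xi_0$, (9) gives $\varrho_1\le\bar b$ and $\varrho_2>2\bar b>b_+$. At $\xi=-\xi_0$, it gives $\varrho_1>\bar b$ and $\varrho_2<0$. The rule therefore selects $\pm\tau^j$ at $\xi=\pm\xi_0$.

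*Step 4: A periodic velocity.* Let $H$ be a large integer and set $m=H^3$. Primes denote derivatives in an auxiliary time $\varphi$. The constants in this step do not depend on $H$.

During one *round*, $\xi$ moves from $0$ to $\xi_0$, rests, moves to $-\xi_0$, rests, and returns to $0$. It moves at speed $\xi_0/H$, and each rest lasts $H^2$.

For each $j=1,\dots,N$ in turn, perform

- $H^2$ rounds while $Z$ rises linearly from $0$ to $Z_0$,
- $H^3$ rounds with $Z=Z_0$, and
- $H^2$ rounds while $Z$ returns linearly to $0$.

This defines a continuous, periodic, piecewise affine curve $v^\circ=v^j(Z,\xi)$. Step 3 supplies $b(\varphi)$ and $\tau^\circ(\varphi)$, each with finitely many constant pieces per period.

Since $Ju^j=0$ and $Z'=O(H^{-4})$,
$$M(0)(v^\circ)'=\xi'M_0u^j-Z'M(0)w^j=O(1/H).$$
The mean of $v^\circ$ is
$$\bar bw-Z_0w/N+O(1/H)=-\gamma w+O(1/H),\qquad \gamma=\bar b/N .$$

On each round, the mean $\bar\tau$ of $\tau^\circ$ is $O(1/H)$, because the two rests cancel. Integrating from the start of that round, define
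$$v=v^\circ+m^{-1}(J^\top J)^+\int(\tau^\circ-\bar\tau)\,d\varphi ,$$
where $^+$ denotes the pseudoinverse. The correction is $O(1/H)$ and vanishes at the end of each round. Since $\tau^\circ-\bar\tau$ lies in the range of $J^\top J$,
$$M(0)v'=\tau^\circ+O(1/H).$$

Add a constant of size $O(1/H)$ to $v$ so that its mean is exactly $-\gamma w$. Fix $H$ large enough that $(v,b,M(0)v')$ is compatible with a uniform margin. The arm is now fixed.

*Step 5: A growing solution.* Let $X$ be periodic with $X'=v+\gamma w$. Define
$$\sigma(t)=\sigma_0e^{\gamma t},\qquad\dot\varphi=1/\sigma,\qquad e(t)=-\sigma w+\sigma^2X(\varphi).$$
Differentiation gives $\dot e=\sigma v+2\gamma\sigma^2X$ and $\ddot e=v'+O(\sigma)$. Hence
$$Q=\sigma\big(v-bw+O(\sigma)\big),\qquad M(e)\ddot e+C_m(e,\dot e)\dot e=M(0)v'+O(\sigma).$$

For $\sigma\le\sigma_*$ with $\sigma_*$ small, we have $|Q_i|\ge c\sigma$. The net torque required by this motion has sign $-\operatorname{sign}Q_i$ and magnitude in $(a,A)$. If $\kappa\ge C/\sigma_0$, every actuator is saturated in that direction. Admissible loads and limits can therefore be chosen to produce exactly the required torque.

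Thus $e(t)$ is the closed-loop solution, and it satisfies (7). Finally, $\dot\varphi\le1/\sigma_0$, so the jumps of $b$ are at least $\sigma_0/C$ apart. ∎

**Remark (1):** The motion in (b) is unchanged by small perturbations of $b$, because the actuators remain saturated. In [1], $\hat\phi_1$ is a stable filter of $\|e\|^2$, so it stays small if $\hat\phi_1(0)$ and $\sigma_*$ are small. The example therefore applies to that adaptive controller, with $\delta_1(t)=2b(t)$ and $\delta_2$ large.

### B. The Limit Without Saturation

Without saturation or stuck torque, tuning and faults together produce
$$T_i=-\kappa\big(p_i(t)e_i+d_i(t)\dot e_i\big). \tag{13}$$
We now allow each pair $(p_i,d_i)$ to vary measurably in a compact set $\mathcal K\subset(0,\infty)^2$. The instability proofs use the following standard averaging fact.

**Lemma (1):** Let $M$ be constant, symmetric, and positive definite. Let $K_P(\varphi),K_D(\varphi)$ be positive diagonal, piecewise constant, and $\Theta$-periodic. For fixed $e$, let $\mathcal Ae$ be the mean of the unique periodic solution of
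$$Mv'=-K_Pe-K_Dv. \tag{14}$$
Suppose $\mathcal A$ has an eigenvalue with positive real part. Then, for any constant matrices $K_0,K_1$, the system
$$M\ddot e+K_1\dot e+K_0e=-\kappa\big(K_P(\kappa t)e+K_D(\kappa t)\dot e\big)$$
has a Floquet multiplier outside the unit circle for all large $\kappa$.

**Proof:** The period map $Y$ of $Mv'=-K_Dv$ is a strict contraction in the $M$-norm. Thus (14) has a unique periodic solution $X(\varphi)e$. With $\varphi=\kappa t$ and $y=\dot e-Xe$,
$$e'=\kappa^{-1}(Xe+y),\qquad y'=-M^{-1}K_Dy+O(\kappa^{-1})(e,y).$$
The period map of this system is
$$\Phi=\begin{bmatrix}I+\Theta\mathcal A/\kappa+O(\kappa^{-2})&O(\kappa^{-1})\\O(\kappa^{-1})&Y+O(\kappa^{-1})\end{bmatrix}.$$
Taking a Schur complement shows that, locally uniformly in $\zeta\in\mathbb C$,
$$\kappa^n\det\big(\Phi-(1+\Theta\zeta/\kappa)I\big)\to\Theta^n\det(Y-I)\det(\mathcal A-\zeta I).$$
By Hurwitz's theorem, each eigenvalue $\gamma$ of $\mathcal A$ gives a multiplier $1+\Theta(\gamma+o(1))/\kappa$. ∎

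**Theorem (2):** Consider the condition that there exist $\alpha,\beta>0$ with
$$\big|\sqrt p-\sqrt{\alpha d}\big|<\sqrt\beta<\sqrt p+\sqrt{\alpha d}\qquad\text{for all }(p,d)\in\mathcal K. \tag{15}$$

(a) Suppose (15) and Assumption (1) hold. There are $C,\omega>0$, and for each $R>0$ a gain $\kappa_0$, such that every solution of (1), (13) with $\kappa\ge\kappa_0$ and $\|z(t_0)\|\le R$ satisfies
$$\|z(t)\|\le Ce^{-\omega(t-t_0)}\|z(t_0)\|+CD/\kappa .$$

(b) Suppose (15) fails, and let $\mathcal K'$ be any neighborhood of $\mathcal K$. There are a dimension $n$, a constant inertia matrix $M$, and periodic joint-wise schedules $(p_i,d_i)(\varphi)\in\mathcal K'$ with the following property. For all large $\kappa$, the system $M\ddot e=T$ under (13), with $\varphi=\kappa t$, has an exponentially growing solution.

**Proof of (a):** Condition (15) is equivalent to $(p+\alpha d-\beta)^2<4\alpha pd$. It therefore says that the single-joint form
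$$(dv+pe)(v+\alpha e)-\beta ev \tag{16}$$
is positive definite in the scalars $(e,v)$, uniformly on $\mathcal K$.

Set $V=W+\frac12\kappa\beta\|e\|^2$. On a ball $\|z\|\le R'$, take $\kappa\ge1$ large enough to absorb $L_{R'}$. Then (3) and Young's inequality give
$$\dot V\le-c\kappa\|z\|^2+CD^2/\kappa,\qquad \dot W\le-c\kappa W+C\kappa\|e\|^2+CD^2/\kappa .$$
Since $V\le C\kappa\|z\|^2$, the first inequality yields
$$\|e(t)\|^2\le C\big(e^{-2\omega(t-t_0)}\|z(t_0)\|^2+D^2/\kappa^2\big).$$
Once $c\kappa\ge4\omega$, the second gives the same bound for $W$. The constants do not depend on $R'$. Choosing $R'>C(R+D)$ therefore keeps the solution in the ball. ∎

**Proof of (b):**

*Step 1: A list of joint states.* Let $\Gamma\subset\mathbb R^3$ be the compact set of points
$$\big(v(dv+pe),\ e(dv+pe),\ -ev\big),\qquad e^2+v^2=1,\quad(p,d)\in\mathcal K .$$
A linear functional that is positive on $\Gamma$ has three positive coefficients. To see this, take $e=0$, then $v=0$, then $dv+pe=0$. After normalization, such a functional would make (16) positive definite. None exists, so zero is a finite convex combination of points of $\Gamma$.

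Some point in this combination has $e\ne0$, since otherwise the first coordinate would be positive. Perturb slightly the points with $e=0$, and use homogeneity to rescale every point to $e=-1$. The total weight stays bounded away from zero. Normalize the weights, approximate them by rationals, and repeat entries accordingly.

For every $\eta>0$, this gives a finite list $(v_x,p_x,d_x)$, $x=1,\dots,\ell$, with $(p_x,d_x)\in\mathcal K$. Writing $\tau_x=p_x-d_xv_x$ and using brackets for averages, we have
$$|\langle v\rangle|,\ |\langle\tau\rangle|,\ |\langle v\tau\rangle|<\eta .$$
Because $\langle\tau\rangle\ge p_{\min}-d_{\max}\langle v^2\rangle^{1/2}$, the variance of $v$ is bounded away from zero as $\eta\to0$. Subtract from $\tau$ its least-squares fit by an affine function of $v$. This moves each $(p_x,d_x)$ by $O(\eta)$ and gives
$$\langle\tau\rangle=\langle v\tau\rangle=0. \tag{17}$$

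*Step 2: The schedule.* Index the joints by the permutations $\pi$ of $\{1,\dots,\ell\}$, and divide a unit period into $\ell$ equal slots. In slot $l$, joint $\pi$ uses entry $\pi(l)$. This defines $K_P,K_D$ and step functions $v^\circ,\tau^\circ$ with
$$\tau^\circ=K_P\mathbf 1-K_Dv^\circ .$$
The means of $v^\circ$ and $\tau^\circ$ are $\langle v\rangle\mathbf 1$ and $0$.

The inner product $v^\circ(\varphi)^\top\tau^\circ(\tilde\varphi)$ is a multiple of $\sum_xv_x\tau_x$ when the slots coincide. Otherwise it is a multiple of $\sum_{x\ne y}v_x\tau_y$. Both sums vanish by (17). Thus, if $\Pi$ is the orthogonal projector onto the span of the values of $v^\circ$, then $\Pi\tau^\circ=0$.

*Step 3: The inertia.* Put $M=\epsilon\Pi+\epsilon^{-1}(I-\Pi)$, and let $v$ be the periodic solution of (14) for $e=-\mathbf 1$. Choose a smooth periodic $\tilde v=\Pi\tilde v$ close to $v^\circ$ in $L^2$. Then
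$$\hat v=\tilde v+\epsilon\int_0^\varphi\tau^\circ$$
is periodic, and $y=v-\hat v$ satisfies
$$My'+K_Dy=K_D(v^\circ-\hat v)-\epsilon\tilde v' .$$
Multiplying by $y^\top$ and integrating over a period removes the inertia term:
$$\|y\|_{L^2}\le C\big(\|v^\circ-\hat v\|_{L^2}+\epsilon\|\tilde v'\|_{L^2}\big).$$
Choose first $\tilde v$ and then $\epsilon$ so that the mean $\bar v$ of $v$ satisfies $|\bar v_i|\le2\eta$ for all $i$.

Finally, replace $p_i$ by $p_i-d_i(\eta+\bar v_i)$. The periodic solution becomes $v-\bar v-\eta\mathbf 1$, so $\mathcal A\mathbf 1=\eta\mathbf 1$. All gains are within $O(\eta)$ of $\mathcal K$, and hence lie in $\mathcal K'$ for small $\eta$. Lemma (1) completes the proof. ∎

The use of orthogonal velocity and torque fields to realize (17) parallels the div–curl constraint of homogenization theory [17].

**Corollary (1):** In (4), (5), omit saturation and stuck torque, and let $k_i\in[\kappa,\rho_k\kappa]$. Put $\mu=\rho_k/\lambda$. The conclusion of Theorem (2a) holds if
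$$\boxed{(\sqrt\rho-1)(\sqrt\mu-1)<4.} \tag{18}$$
If the left side exceeds $4$, the instability of Theorem (2b) occurs with admissible joint-wise gains and faults.

**Proof:** Here $d\in[\lambda,\rho_k]$ and $p=bd$. Solvability of (15) is invariant under separate rescalings of $p$ and $d$, so assume $d\in[1/\mu,1]$ and $b\in[1,\rho]$. Then (15) becomes
$$\max\{\sqrt\rho-\sqrt\beta,\ \sqrt{\mu\beta}-1\}<\sqrt\alpha<1+\sqrt\beta .$$
A suitable $\alpha$ exists exactly when $\sqrt\rho-1<2\sqrt\beta$ and $(\sqrt\mu-1)\sqrt\beta<2$. A suitable $\beta$ exists exactly under (18). For the converse, apply Theorem (2b) to slightly smaller intervals of $b$ and $d$. ∎

**Remark (2):** The matrix in Theorem (2b) satisfies Assumption (1) and describes masses coupled through a linear transmission. We do not claim that it belongs to a direct-drive serial arm.

### C. The Limit for a Given Manipulator

The preceding counterexamples use specially constructed inertias. The next result applies to every coupled arm.

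Let $n\ge2$, let $q_d$ be constant, and take $T_d=0$, $\bar T_s=0$, and $k_i=\kappa$. Then $z=0$ is an equilibrium, near which the actuators are unsaturated. Define the coupling coefficient
$$\chi=\max_{i\ne j}\frac{|B_{ij}|}{\sqrt{B_{ii}B_{jj}}}<1,\qquad B=M(q_d)^{-1}.$$
For two joints, $\chi=|M_{12}|/\sqrt{M_{11}M_{22}}$.

**Theorem (3):** In this setting, under Assumption (1):

(a) If $\chi(\rho-1)>2$, there are $\lambda>0$ and periodic schedules $\lambda_i(\varphi)\in\{\lambda,1\}$ and $b(\varphi)\in\{b_-,b_+\}$, with $b$ shared, that make $z=0$ unstable for all large $\kappa$ when $\varphi=\kappa t$.

(b) If $n=2$ and $\chi(\rho-1)<2$, then for every $\lambda>0$ and every sufficiently large $\kappa$, the equilibrium is locally exponentially stable, uniformly over admissible $b_i,\lambda_i,U_i$.

**Proof of (a):** Fix $e$ and consider (14) with $M=M(q_d)$. Let $B_l$ and $I_l$ denote the $l$th columns of $B$ and $I$. If only joint $l$ acts, the flow converges to the map
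$$\Pi_l^b(v)=v-\frac{v_l+be_l}{B_{ll}}B_l .$$
This is the $M$-orthogonal projection onto the hyperplane $v_l=-be_l$. As in Kaczmarz's method [18], a sweep through all joints is a strict contraction, because the hyperplanes have independent normals.

Let $i,j$ attain $\chi$. Use $b_+$ while joint $i$ acts and $b_-$ while any other joint acts. Repeated sweeps converge to $-b_-e-(b_+-b_-)e_iI_i$. Applying $\Pi_i^{b_-}$ to this point gives
$$-b_-e+(b_+-b_-)e_i\,(B_i/B_{ii}-I_i). \tag{19}$$

One period consists of $S$ such sweeps, the extra projection, and a rest, followed by the same sequence with $j$ in place of $i$. Implement each projection by an interval of length $H$ with $\lambda_l=1$, and each rest by an interval of length $H^2$ with $b=b_-$. Set all remaining effectiveness values to $\lambda=H^{-3}$.

The flows are nonexpansive in the $M$-norm. For fixed $S$, the weak joints therefore change the motion by $O(1/H)$ over a period, uniformly for bounded initial values. The period map converges to the strictly contracting composition of projections. Hence the periodic solution stays bounded as $H\to\infty$, and its mean tends to the average of its two rest values.

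Letting $H\to\infty$ and then $S\to\infty$, we obtain from (19)
$$\mathcal A\to-b_-I+\frac{b_+-b_-}{2}\sum_{l\in\{i,j\}}(B_l/B_{ll}-I_l)I_l^\top .$$
The sum has only two nonzero columns, and its nonzero eigenvalues are $\pm\chi$. The limit thus has the eigenvalue $b_-[\chi(\rho-1)/2-1]>0$.

Fix $S$ and then $H$ sufficiently large. Lemma (1) gives an unstable multiplier of the linearized loop for all large $\kappa$. The nonlinear period map is $C^1$ near zero, so the equilibrium is unstable. ∎

**Proof of (b):** After rescaling the coordinates and changing a sign if necessary, assume
$$B=\begin{bmatrix}1&\chi\\\chi&1\end{bmatrix}.$$
The effectiveness matrix $\Lambda(t)$ remains diagonal, with entries between two positive constants. Put $y=\dot e+\bar be$. On an unsaturated ball $\|z\|\le c/\kappa$, (2) becomes
$$\dot e=y-\bar be,\qquad\dot y=-\kappa B\Lambda(y-\nu),\qquad|\nu_i|\le\theta\bar b|e_i|+C\|z\|/\kappa. \tag{20}$$

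For $r_1,r_2\ge0$, let $\mathcal H(r)$ be the convex hull of
$$\pm(r_1,-r_2),\qquad\pm(r_1+2\chi r_2,\ r_2),\qquad\pm(r_1,\ r_2+2\chi r_1).$$
For $r_1,r_2>0$, its edges are listed below up to sign. The middle edge is absent if $\chi=0$.

| Outer normal | Its image under $B$ | Inequalities on the edge |
|---|---|---|
| $(1,-\chi)$ | $(1-\chi^2,0)$ | $y_1\ge r_1$ |
| $(r_1,r_2)$ | $(r_1+\chi r_2,\ r_2+\chi r_1)$ | $y_1\ge r_1,\ y_2\ge r_2$ |
| $(-\chi,1)$ | $(0,1-\chi^2)$ | $y_2\ge r_2$ |

Let $\|\cdot\|_r$ be the norm with unit ball $\mathcal H(r)$. If $|\nu_i|\le r_i$, the table and (20) give
$$\tfrac{d}{dt}\|y\|_r\le-c_r\kappa(\|y\|_r-1)\qquad\text{whenever }\|y\|_r>1. \tag{21}$$
Here $c_r>0$ is uniform when $r_1/r_2$ ranges over a compact subset of $(0,\infty)$.

Define $E=\max\{\|e\|,\|y\|/(6\bar b)\}$. Consider a short interval $[t_0,t_0+\eta]$ with initial values $e_0$ and $E_0>0$, and let $\kappa\ge1/\eta$.

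By (20), $y^\top B^{-1}y$ decreases whenever $\|y\|>C\|e\|$. For small $\eta$, it follows that $\|z\|\le CE_0$ and $\|e-e_0\|\le C\eta E_0$ on the interval. These constants do not depend on $\eta$ or $\kappa$. We may therefore use
$$r_i=\theta\bar b|e_{0,i}|+C\eta E_0 .$$
Both $r_1/r_2$ and its inverse, as well as $\|y(t_0)\|_r$, are at most $C/\eta$.

For $\kappa$ large in terms of $\eta$, (21) gives $\|y\|_r\le1+\eta$ after time $t_0+\eta^2$. For the rest of the interval, $y$ lies within $C\eta E_0$ of
$$\mathcal H_0=\mathcal H(\theta\bar b|e_{0,1}|,\theta\bar b|e_{0,2}|).$$
By convexity, there is $\bar y\in\mathcal H_0$ with
$$e(t_0+\eta)=e_0+\eta(\bar y-\bar be_0)+O(\eta^2E_0).$$

Inspection of the vertices shows that every $y\in\mathcal H_0$ satisfies
$$\|y\|\le3\bar b\|e_0\|,\qquad e_0^\top y\le\theta\bar b(1+\chi)\|e_0\|^2 .$$
The hypothesis is equivalent to $\omega:=\bar b[1-\theta(1+\chi)]>0$. Hence
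$$\|e(t_0+\eta)\|\le(1-\omega\eta+C\eta^2)E_0,\qquad \frac{\|y(t_0+\eta)\|}{6\bar b}\le\Big(\frac12+C\eta\Big)E_0 .$$
For small fixed $\eta$, the quantity $E$ contracts by the factor $1-\omega\eta/2$ on each interval. A solution starting sufficiently close to zero stays in the unsaturated ball, and iteration proves the claim. ∎

**Remark (3):** The range restrictions in Theorem (1a) and Corollary (1) disappear if the tuner obeys a fixed rate bound $|\dot b_i|\le L$, with constants then depending on $L$. This agrees with the rate conditions of [7], [8]. Indeed, (3) then holds with $s=Q$. The term containing $\theta$ vanishes from (8), and (16) becomes $dQ^2-\beta eQ+\beta be^2$, which is positive definite for small $\beta$.

## IV. NUMERICAL VALUES OF THE LIMITS

The values in Table I are evaluations of the formulas, not simulation results. The 80 Nm limit and the link lengths of 1 m and 0.8 m are those of [1]. For the two-link arm we assume equal point masses at the link ends. Per unit mass, this gives
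$$M_{11}=2.64+1.6\cos q_2,\qquad M_{12}=0.64+0.8\cos q_2,\qquad M_{22}=0.64 .$$

**Table I.** Critical tuning ratios.

| Setting | Data | Critical $\rho$ |
|---|---|---|
| Torque-limited, all arms | $U=80$ Nm, $D=40$ Nm | $2$ |
| Torque-limited, all arms | $U=80$ Nm, $D=64$ Nm | $1.25$ |
| Unsaturated, all inertias | $\mu=4$ | $25$ |
| Unsaturated, all inertias | $\mu=9$ | $9$ |
| Unsaturated, all inertias | $\mu=25$ | $4$ |
| Two links, arbitrary fault depth | $q_2=0$, $\chi\approx0.874$ | $\approx3.29$ |
| Two links, arbitrary fault depth | $q_2=\pi/2$, $\chi\approx0.492$ | $\approx5.06$ |

The critical case $\rho=\mu=9$ can be checked by hand. Take $(b,d,v)=(9,1,6)$, $(1,1,2)$, and $(1,\frac19,-2)$, with multiplicities $1$, $6$, and $9$. The torques $\tau=d(b-v)$ are $3$, $-1$, and $\frac13$. The sums of $v$, $\tau$, and $v\tau$ all vanish, as required in Step 1 of the proof of Theorem (2b).

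## V. CONCLUSIONS

This study showed that a high velocity gain does not make arbitrary online tuning safe for a coupled manipulator.

- With a constant torque limit, the sharp local tuning ratio over all arms is the ratio of that limit to the demand bound.
- Without saturation, the single-joint test (15) is exact over all inertia matrices and joint-wise schedules, up to an arbitrarily small enlargement of the gain set.
- For a two-joint arm at a set point with zero demand, the sharp ratio over all fault depths is $1+2/\chi$.

A tuner that exceeds these ranges needs some further restriction, such as a rate bound, for a worst-case guarantee. The equality cases remain open, as does the counterpart of (18) for a position gain shared by all joints.
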